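# A short convergence proof for the variable-step relaxed projection algorithm for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukushima's relaxed projection algorithm solves a variational inequality in $R^n$ with one projection onto a halfspace per iteration. Yang's convergence theorem for it assumes a mapping that is continuous and weakly co-coercive near the feasible set, a coercivity condition, Slater's condition, a uniqueness condition, and step parameters that are square summable but not summable. We give a short self-contained proof of this theorem. One inequality is used first to find a single accumulation point that is a solution, and then to show that this point captures the whole sequence. The usual preliminary proofs that the iterates approach the feasible set and that the steps tend to zero are not needed, and the uniqueness condition plays no part in convergence. The same argument covers the algorithm with exact projections and the consistent split feasibility problem.

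*Keywords:* Variational inequality; Weakly co-coercive; Relaxed projection; Variable step; Split feasibility problem

## 1. Introduction

Given a nonempty closed convex set $C\subseteq R^n$ and a mapping $f:R^n\to R^n$, the variational inequality problem asks for a point $x\in C$ with

$$\langle f(x),y-x\rangle\geqslant 0\quad\text{for all } y\in C. \tag{1.1}$$

We refer to [1] for its theory and applications. Throughout, $\|\cdot\|$ is the Euclidean norm and $P_C$ is the projection onto $C$.

A projection method that needs no Lipschitz or co-coercivity constant is

$$x^{k+1}=P_{C^k}\Big[x^k-\rho_k\frac{f(x^k)}{\|f(x^k)\|}\Big], \tag{1.2}$$

where the parameters $\rho_k$ are fixed in advance. Auslender [2] studied the basic form $C^k=C$, and Fukushima [3] introduced the relaxed form, in which $C^k$ is a halfspace containing $C$. Both assumed strong monotonicity. Yang [4] replaced it by weak co-coercivity, in Theorem 2.1 of [4] for the basic form and in Theorem 3.1 of [4] for the relaxed form. The latter is our main concern.

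The closest other work is that of Bello Cruz and Iusem [5], who treated both forms for paramonotone operators, with the normalization $\max\{1,\|f(x^k)\|\}$. Behling et al. [6] adapted their analysis to a circumcentered variant. Cegielski et al. [7] extended Fukushima's strongly monotone result to fixed point sets.

The difficulty of the relaxed form is that its iterates leave $C$. The proofs known to us handle this by Fukushima's plan. After boundedness, they derive a separate recursion for $\operatorname{dist}[x^k,C]$, deduce that this distance tends to zero, show that $\|x^{k+1}-x^k\|\to0$, and only then turn to optimality (see [3, Lemmas 3–5], [6, Lemma 3.4], [7, Section 4]). A further argument must then control all accumulation points. In [4, Theorem 3.1] convergence is inferred at this stage from boundedness and $\|x^{k+1}-x^k\|\to0$. These two properties alone do not suffice, as the sequence $\sin\sqrt{k}$ shows.

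We keep only the boundedness step of this plan. Summing one inequality yields one accumulation point $\bar x$ that is both feasible and a solution. The same inequality, now used only near $\bar x$, shows that the sequence cannot escape from $\bar x$. There is no recursion for the distance to $C$, no auxiliary lemma on real sequences, and no study of other accumulation points. Besides elementary facts on projections and convex functions, we quote only the Hartman–Stampacchia theorem, and use it only to show that a solution exists.

The ingredients are known. The summation is the usual one for subgradient methods [8]. Offsetting infeasibility by completing a square is familiar from constraint projection methods [9,10]. The last step is in the spirit of the capture theorem for gradient methods [11]. Our contribution is to combine them in a local argument that makes the intermediate results unnecessary. For $C^k=C$ the argument reduces essentially to the quasi-Fejér proof of [5], so the simplification over earlier work lies in the relaxed case.

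Section 2 proves convergence for general sets $C^k$ under an error bound and deduces the result for the basic algorithm. Section 3 verifies the error bound for halfspaces and obtains the main theorem. Section 4 treats the split feasibility problem.

## 2. A projection algorithm with variable steps

Let $\Omega$ be a set containing $C$. We shall refer to the following conditions.

$(A_1)$ The restriction of $f$ to $\Omega$ is continuous.

$(B_1)$ For some positive function $g$ on $\Omega\times\Omega$,

$$\langle f(x)-f(y),x-y\rangle\geqslant g(x,y)\|f(x)-f(y)\|^2,\quad x,y\in\Omega. \tag{2.1}$$

$(C_1)$ There are $z\in C$, $\beta>0$ and a bounded set $D$ with $\langle f(x),x-z\rangle\geqslant\beta\|f(x)\|$ for all $x\in C\setminus D$.

$(D_1)$ If $x^*$ solves (1.1) and $f(x^*)\neq0$, then $x^*$ is the only point of $C$ at which $f$ takes the value $f(x^*)$.

**Remark.** For $\Omega=C$ these are the conditions of [4, Section 2], except that we do not ask $g$ to be continuous or $D$ to be open. With continuous $g$, condition $(B_1)$ is weak co-coercivity. Without continuity it is paramonotonicity. In either case $f$ is monotone on $\Omega$.

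Fix positive numbers $\rho_k$ with

$$\sum_{k=1}^\infty\rho_k=\infty,\qquad\sum_{k=1}^\infty\rho_k^2<\infty. \tag{2.2}$$

**Algorithm 1.** Choose $x^1\in R^n$. Given $x^k$, put $u^k=f(x^k)/\|f(x^k)\|$, or $u^k=0$ if $f(x^k)=0$. Choose a closed convex set $C^k\supseteq C$ and let

$$x^{k+1}=P_{C^k}[x^k-\rho_ku^k].$$

We write $s_k=\|x^{k+1}-x^k\|$. The characterization of the projection gives

$$\langle x^k-x^{k+1},x^{k+1}-y\rangle\geqslant\rho_k\langle u^k,x^{k+1}-y\rangle,\quad y\in C. \tag{2.3}$$

**Remark.** The algorithms in [4] stop when $x^{k+1}=x^k$. In that event $x^k\in C^k$, which forces $x^k\in C$ both for $C^k=C$ and for the halfspaces of Section 3. Then (2.3) shows that $x^k$ is a solution. We may therefore omit stopping tests and consider infinite sequences only.

**Lemma 2.1.** *For all $y\in C$ and all $k$,*

$$\|x^{k+1}-y\|^2\leqslant\|x^k-y\|^2-2\rho_k\langle u^k,x^k-y\rangle-\tfrac12s_k^2+2\rho_k^2. \tag{2.4}$$

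**Proof.** By (2.3) and $\|u^k\|\leqslant1$,

$$\begin{aligned}\|x^k-y\|^2-\|x^{k+1}-y\|^2&=s_k^2+2\langle x^k-x^{k+1},x^{k+1}-y\rangle\\&\geqslant s_k^2+2\rho_k\langle u^k,x^k-y\rangle-2\rho_ks_k.\end{aligned}$$

Now use $2\rho_ks_k\leqslant\frac12s_k^2+2\rho_k^2$. □

The next three lemmas are standard, and we include their proofs. The first is the basic property of paramonotone mappings [12]. The second is Fukushima's boundedness lemma in the form used in [5,6]. The third is the usual existence argument (cf. [1]).

**Lemma 2.2.** *Assume $(B_1)$ and let $x^*$ solve (1.1). If $x\in C$ and $\langle f(x),x-x^*\rangle\leqslant0$, then $f(x)=f(x^*)$ and $x$ solves (1.1).*

**Proof.** By (2.1),

$$0\geqslant\langle f(x),x-x^*\rangle\geqslant\langle f(x^*),x-x^*\rangle+g(x,x^*)\|f(x)-f(x^*)\|^2.$$

The two terms on the right are nonnegative, so both vanish. Hence $f(x)=f(x^*)$, and $\langle f(x),y-x\rangle=\langle f(x^*),y-x^*\rangle\geqslant0$ for $y\in C$. □

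**Lemma 2.3.** *Suppose there are $z\in C$ and a bounded set $D$, possibly empty, such that $\langle f(x^k),x^k-z\rangle\geqslant0$ whenever $x^k\notin D$. Then $\{x^k\}$ is bounded.*

**Proof.** Take $M\geqslant\|x^1-z\|$ with $\|x-z\|+\rho_k\leqslant M$ for all $x\in D$ and all $k$. If $x^k\in D$, then $\|x^{k+1}-z\|\leqslant M$, because $P_{C^k}$ is nonexpansive and fixes $z$. If $x^k\notin D$, then (2.4) gives $\|x^{k+1}-z\|^2\leqslant\|x^k-z\|^2+2\rho_k^2$. By induction, $\|x^k-z\|^2\leqslant M^2+2\sum_{j<k}\rho_j^2$. □

**Lemma 2.4.** *Under $(A_1)$ and $(C_1)$, problem (1.1) has a solution.*

**Proof.** The Hartman–Stampacchia theorem [13] states that a variational inequality with a continuous mapping on a nonempty compact convex subset of $R^n$ has a solution. Let $B$ be a closed ball whose interior contains $z$ and $D$, and let $x^*$ solve the problem on $C\cap B$.

If $x^*$ is interior to $B$ and $y\in C$, then $x^*+t(y-x^*)\in C\cap B$ for small $t>0$, so $\langle f(x^*),y-x^*\rangle\geqslant0$. Otherwise $x^*\notin D$, so $\beta\|f(x^*)\|\leqslant\langle f(x^*),x^*-z\rangle\leqslant0$ and $f(x^*)=0$. In both cases $x^*$ solves (1.1). □

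We now come to the central argument.

**Theorem 2.1.** *Assume that $(A_1)$, $(B_1)$ hold and that (1.1) has a solution. Let $\{x^k\}$ be a bounded sequence generated by Algorithm 1. Suppose that, for some $\delta>0$, every iterate with $\operatorname{dist}[x^k,C]<\delta$ lies in $\Omega$, and that, for some $\kappa\geqslant0$,*

$$\operatorname{dist}[x^k,C]\leqslant\kappa s_k\quad\text{for all }k. \tag{2.5}$$

*Then $\{x^k\}$ converges to a solution of (1.1).*

**Proof.** *Step 1. Some accumulation point is a solution.* Let $x^*$ be a solution and put

$$t_k=2\langle u^k,x^k-x^*\rangle+\frac{s_k^2}{2\rho_k}.$$

The first term is bounded and the second is nonnegative. Summing (2.4) with $y=x^*$ shows that the partial sums of $\sum\rho_kt_k$ are bounded above. Since $\sum\rho_k=\infty$, there is a subsequence along which $t_k\to t\leqslant0$ and $x^k\to\bar x$.

Along this subsequence $s_k^2/\rho_k$ is bounded, so $s_k\to0$, and $\bar x\in C$ by (2.5). Its terms therefore lie in $\Omega$ eventually. Passing to the limit in

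$$2\langle f(x^k),x^k-x^*\rangle\leqslant t_k\|f(x^k)\|$$

gives $\langle f(\bar x),\bar x-x^*\rangle\leqslant0$. By Lemma 2.2, $\bar x$ is a solution.

*Step 2. This point captures the sequence.* Choose $r\in(0,\delta)$ such that $\|f(\bar x)\|\leqslant2\|f(x)\|$ for all $x\in\Omega$ with $\|x-\bar x\|\leqslant r$. This is possible by continuity if $f(\bar x)\ne0$, and trivially if $f(\bar x)=0$.

Let $\|x^k-\bar x\|\leqslant r$, so that $x^k\in\Omega$. Using in turn monotonicity, the fact that $\bar x$ is a solution, and (2.5), we get

$$\langle f(x^k),x^k-\bar x\rangle\geqslant\langle f(\bar x),x^k-\bar x\rangle\geqslant\langle f(\bar x),x^k-P_C[x^k]\rangle\geqslant-2\kappa s_k\|f(x^k)\|.$$

Thus $\langle u^k,x^k-\bar x\rangle\geqslant-2\kappa s_k$, which is also true if $u^k=0$. Since $4\kappa\rho_ks_k-\frac12s_k^2\leqslant8\kappa^2\rho_k^2$, inequality (2.4) with $y=\bar x$ yields

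$$\|x^{k+1}-\bar x\|^2\leqslant\|x^k-\bar x\|^2+(2+8\kappa^2)\rho_k^2. \tag{2.6}$$

Put $V_k=\|x^k-\bar x\|^2+(2+8\kappa^2)\sum_{j\geqslant k}\rho_j^2$. By (2.6), $V_k\leqslant r^2$ implies $V_{k+1}\leqslant V_k$. Along the subsequence of Step 1, $V_k\to0$. So $\{V_k\}$ is eventually nonincreasing and tends to zero, and hence $x^k\to\bar x$. □

The result for the basic algorithm follows at once.

**Theorem 2.2.** *Let $(A_1)$, $(B_1)$ hold with $\Omega=C$, and take $C^k=C$ for all $k$.*

(i) *If (1.1) has a solution, then $\{x^k\}$ converges to a solution. A solution exists if $C$ is bounded or $(C_1)$ holds.*

(ii) *If $(D_1)$ holds and $f$ vanishes at no solution, then (1.1) has at most one solution.*

**Proof.** (i) After discarding $x^1$, all iterates lie in $C$. For a solution $x^*$ we have $\langle f(x^k),x^k-x^*\rangle\geqslant\langle f(x^*),x^k-x^*\rangle\geqslant0$, so $\{x^k\}$ is bounded by Lemma 2.3. Theorem 2.1 applies with $\kappa=0$. The existence statement is Lemma 2.4, with $D=C$ when $C$ is bounded.

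(ii) Two solutions $x,x^*$ satisfy $\langle f(x),x-x^*\rangle\leqslant0$. Lemma 2.2 gives $f(x)=f(x^*)$, and $(D_1)$ gives $x=x^*$. □

This contains Theorems 2.1–2.3 of [4]. Boundedness of the iterates is now a conclusion, and the whole sequence converges without $(D_1)$.

## 3. The relaxed projection algorithm with variable steps

For $\delta>0$ write $C_\delta=\{x\in R^n\mid\operatorname{dist}[x,C]<\delta\}$. The conditions of [4, Section 3] are as follows, again without continuity of $g$ or openness of $D$.

$(A_2)$ $f:R^n\to R^n$ is continuous on $C_\delta$ for some $\delta>0$.

$(B_2)$ Condition $(B_1)$ holds with $\Omega=C_\delta$.

$(C_2)$ There are $z\in C$, $\beta>0$ and a bounded set $D$ with $\langle f(x),x-z\rangle\geqslant\beta\|f(x)\|$ for all $x\in R^n\setminus D$.

$(D_2)$ $C=\{x\mid c(x)\leqslant0\}$ for a convex function $c:R^n\to R$, and $c(x^0)<0$ for some $x^0$.

$(E_2)$ A subgradient of $c$ is available at every point.

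$(F_2)$ Condition $(D_1)$ holds.

**Algorithm 2** (Fukushima [3]). Run Algorithm 1 with

$$C^k=\{x\in R^n\mid c(x^k)+\langle g^k,x-x^k\rangle\leqslant0\},\qquad g^k\in\partial c(x^k).$$

The subgradient inequality gives $C\subseteq C^k$. It remains to check (2.5). We do so with the classical Slater estimate (see, e.g., [6, Lemma 2.18]), which is used in the same way for a different algorithm in [14].

**Lemma 3.1.** *Assume $(D_2)$, $(E_2)$. Every bounded sequence generated by Algorithm 2 satisfies (2.5) for some $\kappa$.*

**Proof.** A finite convex function on $R^n$ has bounded subgradients on bounded sets, so $\|g^k\|\leqslant L$ for some $L$ and all $k$. Since $x^{k+1}\in C^k$, we have $c(x^k)\leqslant Ls_k$. Put $a=-c(x^0)>0$ and

$$y^k=\frac{a\,x^k+Ls_k\,x^0}{a+Ls_k}.$$

By convexity, $c(y^k)\leqslant a\,(c(x^k)-Ls_k)/(a+Ls_k)\leqslant0$. Thus $y^k\in C$, and

$$\operatorname{dist}[x^k,C]\leqslant\|x^k-y^k\|\leqslant\frac La\,\|x^k-x^0\|\,s_k.$$

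Take $\kappa=(L/a)\sup_k\|x^k-x^0\|$. □

**Theorem 3.1.** *Assume $(A_2)$–$(E_2)$ and (2.2). Then (1.1) has a solution, and every sequence generated by Algorithm 2 converges to a solution. If moreover $(F_2)$ holds and $f$ vanishes at no solution, then the solution is unique.*

**Proof.** By $(C_2)$, Lemma 2.4 provides a solution and Lemma 2.3 shows that $\{x^k\}$ is bounded. Lemma 3.1 gives (2.5), so Theorem 2.1 applies with $\Omega=C_\delta$. Uniqueness is Theorem 2.2(ii). □

This contains Theorem 3.1 of [4]. It also contains Theorems 3.2 and 3.3 there, which treat bounded and unbounded $C$ under the same standing conditions. The following example satisfies our convergence assumptions but not $(F_2)$.

**Example 1.** In $R^2$ let $c(x)=\max\{|x_1-2|,|x_2|\}-1$, so that $C=[1,3]\times[-1,1]$. Let $f=I-P_Q$ with $Q=\{0\}\times[-1,1]$. Conditions $(A_2)$, $(D_2)$, $(E_2)$ are clear, and $(B_2)$ holds with $g\equiv1$ because $I-P_Q$ is firmly nonexpansive. For $z=(1,0)$,

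$$\langle f(x),x-z\rangle=\|f(x)\|^2+\langle f(x),P_Q[x]-z\rangle\geqslant\big(\|f(x)\|-\sqrt2\big)\|f(x)\|,$$

so $(C_2)$ holds with $\beta=1$ and $D=\{x\mid\operatorname{dist}[x,Q]<3\}$. The solution set is the segment $\{1\}\times[-1,1]$, on which $f=(1,0)$. Hence $(F_2)$ fails, while Algorithm 2 converges by Theorem 3.1.

## 4. An application

Let $A$ be a real $m\times n$ matrix and $Q\subseteq R^m$ a nonempty closed convex set. The split feasibility problem (SFP) asks for $x\in C$ with $Ax\in Q$. Following Byrne [15], put

$$h(x)=(I-P_Q)Ax,\qquad f(x)=A^Th(x).$$

Theorems 4.1 and 4.2 of [4] apply the two algorithms to this mapping when $Q$ is bounded and $A$ has full column rank. López et al. [16] avoided both restrictions by using a different step size. The results above show that they are not needed for the steps (1.2) either.

**Theorem 4.1.** *Suppose that the SFP has a solution and that (2.2) holds. With $f=A^T(I-P_Q)A$, Algorithm 1 with $C^k=C$ converges to a solution of the SFP. Under $(D_2)$ and $(E_2)$, so does Algorithm 2.*

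**Proof.** Since $I-P_Q$ is firmly nonexpansive,

$$\langle f(x)-f(y),x-y\rangle\geqslant\|h(x)-h(y)\|^2\geqslant\frac{\|f(x)-f(y)\|^2}{1+\|A\|^2}.$$

Thus $(A_1)$, $(B_1)$ hold with $\Omega=R^n$. Let $z$ solve the SFP. Then $h(z)=0$, so $z$ solves (1.1) and

$$\langle f(x),x-z\rangle\geqslant\|h(x)\|^2\quad\text{for all }x\in R^n. \tag{4.1}$$

By Lemma 2.3 the iterates are bounded. They converge to a solution $\bar x$ of (1.1), by Theorem 2.2 for the basic algorithm and by Lemma 3.1 and Theorem 2.1 for the relaxed one. Since $\langle f(\bar x),\bar x-z\rangle\leqslant0$, inequality (4.1) gives $h(\bar x)=0$, that is, $A\bar x\in Q$. □
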